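# Minimax exponents for the shared coefficient in Gaussian supervised clustering with many overlapping clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusion methods for supervised clustering aim to estimate regression coefficients as accurately as if the latent clusters were known. We study when this is possible in the basic model of the field: linear regression with clustered intercepts, standard Gaussian errors, a regular design of fixed dimension, and a bounded shared coefficient. There are at most $K$ clusters, each has at least $N$ members, and their intercepts are at least $d$ apart. Membership may depend on the covariates in any way. For $(\log n)^{-1/2}\ll d\ll(\log n)^{1/2}$, the minimax error for the shared coefficient is
$$\min\left\{1,\ \frac{K+\min(K,n/N^2)^{3/2}}{\sqrt n}\right\}$$
up to a factor $n^{o(1)}$. The term $K/\sqrt n$ is the oracle rate, and the second term is the cost of not knowing the clusters. For $N=1$ and $(\log n)^2\le K=n^{o(1)}$, uniformly consistent estimation has a sharp threshold at $d=2\pi/\sqrt{\log n}$. The upper bounds are attained in polynomial time by a deconvolved pairwise fusion estimator that uses neither $K$ nor $N$.

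**Key words:** Supervised clustering, Fusion learning, Minimax rate, Oracle property, Deconvolution, Moment matching

## 1. Introduction

Supervised clustering fits a regression in which each subject belongs to an unobserved cluster with its own coefficients. Pairwise fusion is a leading approach because it needs neither the number of clusters nor a model for membership (Ma and Huang 2017). Li, Li, Zhang and Zheng, cited below as LLZZ, develop it for general likelihoods, using a truncated $L_1$ penalty and a stagewise algorithm.

The theory of these methods involves three quantities: the number of clusters $K$, the smallest cluster size $N$, and the separation $d$. In fixed dimension, Theorem 2 of LLZZ assumes $N\gg n^{2/3}$, hence $K=o(n^{1/3})$, and $d\gg\sqrt n/N$. It concludes that some local minimizer has error $O(\sqrt n/N)$.

That local minimizer is the oracle fit, which is defined through the true partition. Its existence does not tell us what can be learned from the data. LLZZ recognize this, and their Theorem 4 treats computed solutions under further conditions on the output. With one observation per subject, however, exact recovery of an arbitrary partition requires $d$ of order $\sqrt{\log n}$. Below that level the clusters overlap, and two questions remain. Can any estimator match the oracle? How many clusters, and how little separation, can be tolerated?

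We answer these questions, up to factors $n^{o(1)}$, for the shared coefficient in the Gaussian model with clustered intercepts.

### 1.1. Main contributions

All results assume a known error variance, a bounded coefficient and a regular design of fixed dimension.

First, we find the minimax exponent for all $K$ and $N$ when $(\log n)^{-1/2}\ll d\ll(\log n)^{1/2}$. This range contains every fixed separation. The oracle rate is $K/\sqrt n$, and it is attainable up to $n^{o(1)}$ once $N\ge\sqrt n/K^{1/3}$. Almost $\sqrt n$ heavily overlapping clusters can therefore be handled without recovering the partition. With no restriction on cluster sizes, the rate becomes $K^{3/2}/\sqrt n$ and the limit falls to $n^{1/3}$ clusters. The loss comes from small clusters that cannot be located individually but together imitate a change of slope.

Second, we find the critical separation, including its constant, when cluster sizes are unrestricted and $(\log n)^2\le K=n^{o(1)}$. The rate is $\exp(2\pi^2/d^2)/\sqrt n$, so the threshold is $2\pi/\sqrt{\log n}$. This is smaller than the separation needed for exact clustering by a factor of order $\log n$.

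Third, we construct an estimator that attains these rates in polynomial time. It minimizes an estimate of the within-cluster $L_1$ fusion penalty that one would see in the absence of noise. It never assigns a subject to a cluster.

### 1.2. Literature review

**Fusion and grouped heterogeneity.** Our model is that of Ma and Huang (2017) with Gaussian errors. It is an incidental parameter problem in the sense of Neyman and Scott (1948). Stokell et al. (2021) point out the gap between statements about local minimizers and the separation that oracle recovery requires. Bonhomme and Manresa (2015) allow arbitrary membership but use repeated observations of each subject. Kitamura and Laage (2018) study identification of regression mixtures from one cross-section, including covariate-dependent weights.

**Finite mixtures.** Heinrich and Kahn (2018) and Wu and Yang (2020) give optimal rates for mixing distributions, and Do et al. (2022) study regression mixtures with a bounded number of components. The separation scale $1/\sqrt{\log K}$ appears in Qiao et al. (2022) for learning the means of a low-dimensional mixture. These works do not treat a shared slope under arbitrary membership. To our knowledge, minimax rates for that problem with diverging $K$ were not known.

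**Techniques.** The estimator uses deconvolution kernels (Stefanski and Carroll 1990) and the inequality of Ingham (1936). Its preliminary step adapts interpolation arguments from super-resolution (Donoho 1992, Candès and Fernandez-Granda 2013, Azaïs et al. 2015). Our first lower bound uses moment-matching priors (Lepski et al. 1999, Cai and Low 2011) on independent blocks (Robins et al. 2009). Its new ingredient, Lemma 3, matches moments while keeping the atoms separated. Our second lower bound uses Gaussian combs, as in Moitra and Valiant (2010) and Bruna et al. (2021).

### 1.3. Organization

Section 2 gives the model and the fusion kernels, and Section 3 gives the algorithm. Section 4 states the results. Section 5 discusses their limits. Appendices A and B contain the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\langle u\rangle=1+|u|$, so that $\langle u\rangle\le\langle v\rangle\langle u-v\rangle$. A set is $d$-separated if distinct points are at least $d$ apart. For $\Lambda\subset\mathbb R$, let $e_\Lambda(u)=\min\{1,\operatorname{dist}(u,\Lambda)\}$. A function has *bandwidth* $\Omega$ if its Fourier transform $\widehat f(t)=\int f(u)e^{-itu}du$ is supported in $[-\Omega,\Omega]$. Constants $c,C>0$ may change between lines.

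## 2. Supervised clustering via deconvolved fusion

### 2.1. Problem setup

We observe
$$y_i=\mathbf x_i^\top\boldsymbol\beta+\gamma_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\mathbf x_i\in[0,1]^p$ are fixed and the $\varepsilon_i$ are independent $N(0,1)$. The dimension $p$ and a bound $B>0$ are fixed. Subjects with equal $\gamma_i$ form a cluster.

Let $\Theta(K,N,d)$ be the set of $(\boldsymbol\beta,\boldsymbol\gamma)$ such that $\|\boldsymbol\beta\|\le B$, there are at most $K$ clusters, each has at least $N$ members, and the set of intercepts is $d$-separated. The quantities $K,N,d$ may depend on $n$, and we assume $KN\le n$. The minimax risk is
$$R_n(K,N,d)=\inf_{\widehat{\boldsymbol\beta}}\ \sup_{\Theta(K,N,d)}\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|.$$

### 2.2. Deconvolved fusion kernels

In constructing and analyzing the estimator, we replace $d$ by $\min(d,1)$. For a candidate $\mathbf b$, define the scaled residuals
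$$z_i(\mathbf b)=(y_i-\mathbf x_i^\top\mathbf b)/d.$$
Without noise, the sum of $|z_i-z_j|$ over pairs in the same cluster vanishes at $\mathbf b=\boldsymbol\beta$ and grows linearly away from it. We imitate this sum by a kernel of finite bandwidth, because such kernels have unbiased estimators under Gaussian noise.

Fix $\eta\in(0,1/20]$ and an even integer $r\ge2$. Let $\vartheta$ be a real Schwartz function with bandwidth $\pi\eta$ and $\vartheta(0)=1$. Call a finite set $\Lambda$ *admissible* if it is $(1-4\eta)$-separated.

For admissible $\Lambda$, let $\mathbf G$ have entries $\operatorname{sinc}\{\pi(1+6\eta)(\lambda-\lambda')\}$, where $\operatorname{sinc}u=\sin u/u$. Put
$$\ell_\lambda(u)=\ell^\Lambda_\lambda(u)=\vartheta(u-\lambda)\sum_{\lambda'\in\Lambda}(\mathbf G^{-1})_{\lambda\lambda'}\operatorname{sinc}\{\pi(1+6\eta)(u-\lambda')\}.$$
This function equals one at $\lambda$ and zero on the rest of $\Lambda$. For $v\in\mathbb R$, let $\Lambda_v=\{v\}\cup\{\lambda\in\Lambda:|\lambda-v|\ge1\}$ and
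$$f_v(u)=\ell_v^{\Lambda_v}(u)\prod_{\lambda\in\Lambda:\,|\lambda-v|<1}(u-\lambda).$$
This function vanishes on all of $\Lambda$.

Let $\omega=\langle\cdot\rangle^{-2}*\vartheta^2$, and let $c_1$ be the constant of Lemma 1, which depends only on $\eta$ and $\vartheta$. Define
$$F(u,u')=(u-u')\sum_{\lambda\in\Lambda}\ell_\lambda(u)^r\ell_\lambda(u')^r,\qquad Q(u,u')=\omega(u-u')\sum_{v\in c_1\mathbb Z}f_v(u)^r.\tag{2}$$
The kernel $F$ is a truncated pairwise difference. It is close to $u-u'$ when both arguments are near the same point of $\Lambda$, and small when they are near different points. The kernel $Q$ measures the distance of $u$ from $\Lambda$.

Finally, let $\widehat\psi$ be smooth, real and even, equal to one for $|t|\le r\pi(1+8\eta)$ and to zero for $|t|\ge r\pi(1+9\eta)$. Define $g$ and $A$ by
$$\widehat g(t)=\widehat\psi(t)e^{t^2/(2d^2)},\qquad A=\exp\left\{\frac{r^2\pi^2(1+9\eta)^2}{2d^2}\right\}.\tag{3}$$
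Then $\mathbb Eg(u-\varepsilon_i/d)=\psi(u)$. Write $F^\sharp$ and $Q^\sharp$ for the convolutions of $F$ and $Q$ with $g$ in both arguments.

## 3. Algorithm

Half of the sample is used to locate the intercepts, and the other half to evaluate the fusion criterion.

**Algorithm 1 (Deconvolved fusion).** The inputs are the data and $d,B,\eta,r$. If $d<(\log n)^{-1/2}$, return $\mathbf 0$.

1. **Splitting.** Assign each subject to $I_1$ or $I_2$ by an independent fair coin. Divide $[0,1]^p$ into $O(d^{-p})$ cells of diameter at most $d/(20B)$. Let $\mathcal P$ be the set of ordered pairs of distinct subjects of $I_2$ that lie in the same cell. Let $\mathcal B$ be a $1/n$-net of $\{\|\mathbf b\|\le B\}$ with $O(n^p)$ points. Run Steps 2–4 for each $\mathbf b\in\mathcal B$, with $z_i=z_i(\mathbf b)$.

2. **Deconvolution.** Put
$$Z(v)=\sum_{i\in I_1}g(v-z_i),\qquad\tau(v)=n^\eta A\Big\{1+\sum_{i\in I_1}\langle v-z_i\rangle^{-2}\Big\}^{1/2}.$$
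Let $\mathcal U$ consist of the points of $n^{-1}\mathbb Z$ within distance $n$ of $\{z_i:i\in I_1\}$. Let $\mathcal V$ consist of the points of $(2r)^{-1}\mathbb Z$ within distance $2n$ of that set. By linear programming, find a nonnegative measure $\mu$ on $\mathcal U$, of mass at most $n$, such that
$$|\psi*\mu(v)-Z(v)|\le\tau(v)\quad\text{for all }v\in\mathcal V.$$
Discard $\mathbf b$ if there is none.

3. **Centers.** Call $v\in\mathcal U$ a center if
$$\mu[v-\eta,v+\eta]\ge n^\eta\tau(v)\quad\text{and}\quad\Big|\int_{|u-v|<1/2}(u-v)\,d\mu(u)\Big|\le n^\eta\tau(v).$$
Let $\Lambda$ be a maximal $1/2$-separated set of centers. Discard $\mathbf b$ if $\Lambda$ is not admissible.

4. **Fusion.** With the kernels (2) built from $\Lambda$, compute for every $\mathbf b'\in\mathcal B$
$$T_0(\mathbf b)=\sum_{(i,j)\in\mathcal P}Q^\sharp(z_i,z_j),$$
$$T_1(\mathbf b,\mathbf b')=\sum_{(i,j)\in\mathcal P}\operatorname{sign}\{(\mathbf x_i-\mathbf x_j)^\top(\mathbf b'-\mathbf b)\}\,F^\sharp(z_i,z_j).$$

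5. **Output.** Return a retained candidate $\widehat{\boldsymbol\beta}$ that minimizes
$$\Psi(\mathbf b)=|T_0(\mathbf b)|+\max_{\mathbf b'\in\mathcal B}|T_1(\mathbf b,\mathbf b')|.$$
Return $\mathbf 0$ if no candidate was retained.

For fixed $p,\eta,r$, all grids and linear programs have polynomial size, and $A$ is at most a power of $n$. The proofs tolerate numerical errors $n^{-C}$ for large $C$. With standard bump functions for $\widehat\vartheta$ and $\widehat\psi$, the series and convolutions can therefore be evaluated by truncation and quadrature. The running time is polynomial in $n$, although the degree is large.

## 4. Asymptotic properties

### 4.1. Technical assumptions

**ASSUMPTION 1.** *There is a constant $C_0\ge1$ such that, for every unit vector $\mathbf u$ and every interval $I$,*
$$\#\{i:\mathbf u^\top\mathbf x_i\in I\}\le C_0(n|I|+\log n),$$
*and, for every interval $I\subset[0,1]$,*
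$$\#\{i:x_{i1}\in I\}\ge n|I|/C_0-C_0\log n.$$

By the relative deviation inequality for Vapnik–Chervonenkis classes, this holds with probability tending to one for independent covariates with a density bounded above and below on $[0,1]^p$. The partition may be chosen after the whole design is seen.

### 4.2. Theoretical results

We begin with the oracle benchmark.

**PROPOSITION 1.** *(Oracle rate) Under Assumption 1, if the partition is revealed, the minimax risk over $\Theta(K,N,d)$ is of order $\min\{1,K/\sqrt n\}$.*

The factor $K$ arises because the clusters may be thin slices of the covariate space. When the partition is unknown, the relevant rate is
$$\rho_n=\frac{K+\min(K,n/N^2)^{3/2}}{\sqrt n}.$$

**THEOREM 1.** *(Upper bounds) Suppose Assumption 1 holds and fix $\zeta>0$. For each statement below there are $\eta$ and $r$, depending only on $\zeta$, such that Algorithm 1 satisfies it for all large $n$.*

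*(1) If $d\sqrt{\log n}\to\infty$, then*
$$\sup_{\Theta(K,N,d)}\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le n^\zeta\rho_n.$$

*(2) For any sequence $d>0$,*
$$\sup_{\Theta(K,1,d)}\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le n^\zeta\,\frac{K^{3/2}e^{2\pi^2/d^2}}{\sqrt n}.$$

**THEOREM 2.** *(Lower bounds) Suppose Assumption 1 holds and fix $\zeta>0$. There is $c>0$ such that the following hold for all large $n$.*

*(1) If $d=o(\sqrt{\log n})$, then*
$$R_n(K,N,d)\ge c\min\{1,n^{-\zeta}\rho_n\}.$$

*(2) If $K\ge(\log n)^2$, then for any sequence $d>0$,*
$$R_n(K,1,d)\ge c\min\left\{1,\ n^{-\zeta}\,\frac{Ke^{2\pi^2/d^2}}{\sqrt n}\right\}.$$

Comparing exponents gives the thresholds.

**COROLLARY 1.** *Suppose Assumption 1 holds.*

*(1) Let $(\log n)^{-1/2}\ll d\ll(\log n)^{1/2}$. Then $R_n=n^{o(1)}\min\{1,\rho_n\}$. In particular, for $K=\lfloor n^\kappa\rfloor$ and $N=\lfloor n^\nu\rfloor$ with $\kappa,\nu\ge0$ and $\kappa+\nu\le1$:*

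- *$R_n\to0$ if $\kappa<1/3$, or if $\kappa<1/2$ and $\nu>1/3$;*
- *$R_n$ is bounded away from zero if $\kappa>1/2$, or if $\kappa>1/3$ and $\nu<1/3$;*
- *for $0<\kappa<1/2$, $R_n$ is within a factor $n^{o(1)}$ of the oracle rate if and only if $\nu\ge1/2-\kappa/3$.*

*(2) Let $N=1$, $(\log n)^2\le K=n^{o(1)}$ and $d=D/\sqrt{\log n}$ for a constant $D>0$. If $D>2\pi$, then*
$$R_n=n^{-1/2+2\pi^2/D^2+o(1)}\to0.$$
*If $D<2\pi$, then $R_n$ is bounded away from zero.*

When $N\ge\sqrt n$, we have $\rho_n\le2K/\sqrt n\le2\sqrt n/N$. So in model (1), the error bound that LLZZ state for an oracle local minimizer is achieved for $\boldsymbol\beta$, up to $n^\zeta$, by an actual estimator at any fixed separation. Their condition $N\gg n^{2/3}$ is not needed for this.

The limit of $n^{1/3}$ clusters agrees numerically with their condition $K=o(n^{1/3})$, but it has a different cause. It comes from clusters of size about $\sqrt{n/K}$, which their assumptions exclude.

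The restriction $d=o(\sqrt{\log n})$ in Theorem 2(1) cannot be dropped. If $d\ge9\sqrt{\log n}$ and $n$ is large, cutting the sorted responses at gaps longer than $d/2$ recovers the partition whenever $\max_i|\varepsilon_i|\le2\sqrt{\log n}$. The oracle rate then holds.

## 5. Discussion

For the shared coefficient in model (1), exact cluster recovery is far more than is needed. Over a wide range of separations, the rate is determined by the number and sizes of the clusters, and the separation affects only a factor $n^{o(1)}$.

Several questions remain open. The results identify exponents, and do not give logarithmic factors or a limit distribution. When $K$ is a power of $n$ and $d$ is also of order $(\log n)^{-1/2}$, parts (2) of the two theorems differ by $\sqrt K$. We have not located the transition within $d\asymp\sqrt{\log n}$. Unknown variance, cluster-specific slopes and the non-Gaussian likelihoods of LLZZ are not covered. Algorithm 1 shows that the rates are attainable in polynomial time, but we have not tested it numerically.

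## References

Azaïs JM, de Castro Y, Gamboa F (2015) Spike detection from inaccurate samplings. *Appl. Comput. Harmon. Anal.* 38(2):177–195.

Bonhomme S, Manresa E (2015) Grouped patterns of heterogeneity in panel data. *Econometrica* 83(3):1147–1184.

Bruna J, Regev O, Song MJ, Tang Y (2021) Continuous LWE. *Proc. STOC*.

Burkholder DL (1973) Distribution function inequalities for martingales. *Ann. Probab.* 1(1):19–42.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Stat.* 39(2):1012–1041.

Candès EJ, Fernandez-Granda C (2013) Super-resolution from noisy data. *J. Fourier Anal. Appl.* 19:1229–1254.

Do D, Do L, Nguyen X (2022) Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

Donoho DL (1992) Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23(5):1309–1331.

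Heinrich P, Kahn J (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Stat.* 46(6A):2844–2870.

Ingham AE (1936) Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41:367–379.

Kitamura Y, Laage L (2018) Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113:221–253.

Li L, Li Y, Zhang J, Zheng Z. Truncated fusion learning on supervised clustering and its fast stagewise algorithm. Manuscript submitted to *INFORMS J. Comput.*

Ma S, Huang J (2017) A concave pairwise fusion approach to subgroup analysis. *J. Am. Stat. Assoc.* 112(517):410–423.

Moitra A, Valiant G (2010) Settling the polynomial learnability of mixtures of Gaussians. *Proc. FOCS*.

Neyman J, Scott EL (1948) Consistent estimates based on partially consistent observations. *Econometrica* 16(1):1–32.

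Qiao M, Guruganesh G, Rawat AS, Dubey A, Zaheer M (2022) A Fourier approach to mixture learning. *NeurIPS* 35.

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009) Semiparametric minimax rates. *Electron. J. Stat.* 3:1305–1321.

Stefanski LA, Carroll RJ (1990) Deconvoluting kernel density estimators. *Statistics* 21(2):169–184.

Stokell BG, Shah RD, Tibshirani RJ (2021) Modelling high-dimensional categorical data using nonconvex fusion penalties. *J. R. Stat. Soc. Series B* 83(3):579–611.

Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* 48(4):1981–2007.

## A. Proofs of main results

For the upper bounds, $U\lesssim V$ means $U\le C(\log n)^CV$. Constants may depend on $p,B,C_0,\eta,r$, the fixed functions $\vartheta,\psi$, and any fixed moment or decay order.

Let $a_k$ be the $k$th intercept divided by $d$, let $N_k$ be the size of that cluster, and let $k(i)$ be the cluster of subject $i$. Define
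$$M_k=\sum_jN_j\langle a_k-a_j\rangle^{-2},\qquad W=\sum_kN_k^3.$$
The $a_k$ are 1-separated, so the symmetric matrix $(\langle a_k-a_j\rangle^{-2})$ has bounded row sums. Hence
$$N_k\le M_k,\qquad\sum_kM_k^s\le C\sum_kN_k^s\quad(s=2,3),\qquad W\ge n^3/K^2.\tag{4}$$

For $(\log n)^{-1/2}\le d\le1$, integration by parts in (3) gives
$$|g(u)|\lesssim A\langle u\rangle^{-4}.\tag{5}$$
We also use the following consequence of the inequalities of Burkholder (1973) and Minkowski. For martingale differences $X_i$ and fixed $h\ge2$,
$$\Big\|\sum_iX_i\Big\|_{L^h}\le C_h\Big(\sum_i\|X_i\|_{L^h}^2\Big)^{1/2}.\tag{6}$$

The next four lemmas are proved in Appendix B.

**LEMMA 1.** *(Interpolation) There is $c_1\in(0,1/10]$ such that the following hold uniformly over admissible $\Lambda$, for each fixed $h$. The functions $\ell_\lambda$ and $f_v$ are well defined and have bandwidth $\pi(1+7\eta)$. The function $\ell_\lambda$ and its first two derivatives are bounded by $C\langle u-\lambda\rangle^{-h}$, and $\ell_\lambda(u)\ge1/2$ for $|u-\lambda|\le c_1$. Moreover,*
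$$|f_v(u)|\le Ce_\Lambda(u)\langle u-v\rangle^{-h}\ \text{ for all }u,\qquad|f_v(u)|\ge ce_\Lambda(u)\ \text{ for }|u-v|\le c_1.$$

**LEMMA 2.** *(Accuracy of the centers) Suppose $(\log n)^{-1/2}\le d\le1$ and $\boldsymbol\beta\in\mathcal B$. With probability $1-O(1/n)$, the candidate $\boldsymbol\beta$ is retained, and its set $\Lambda$ satisfies*
$$N_k\,e_\Lambda(a_k)\lesssim n^{2\eta}A\sqrt{M_k}\quad\text{for all }k.$$

**LEMMA 3.** *(Moment matching with separated atoms) For $\mathbf s\in\mathbb R^m$, let $p_k(\mathbf s)=\sum_ls_l^k$. For every $m\ge1$ there is $C_m>1$ with the following property. If $L\ge1$ and $0\le\varrho\le C_m^{-L}$, there are probability measures $\Pi_0,\Pi_1$ on $\prod_{l=1}^m[2l-1,2l]$ such that*
$$\mathbb E_{\Pi_0}P(p_1,p_2,\dots,p_L)=\mathbb E_{\Pi_1}P(p_1+\varrho,p_2,\dots,p_L)$$
*for every polynomial $P$ of degree at most $m$.*

**LEMMA 4.** *(Perturbation of products) Let $(U_i,V_i)$ be independent pairs of centered random variables with $\sum_i\mathbb EU_i^2\le1$ and $\sum_i\mathbb EV_i^2\le1$. Then*
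$$\mathbb E\Big\{\prod_i(1+U_i)-\prod_i(1+V_i)\Big\}^2\le2e\sum_i\mathbb E(U_i-V_i)^2.$$

### A.1. Proof of Theorem 1

The error never exceeds $2B$, so we may assume $d\ge(\log n)^{-1/2}$ and $K\le\sqrt n$. We may also assume $A^2K\le n$. In part (1) this follows from $A=n^{o(1)}$. In part (2), the bound (12) below is trivial otherwise.

Moving $\boldsymbol\beta$ to the nearest point of $\mathcal B$ changes the law of the data by $O(n^{-1/2})$ in total variation, and the risk by the same order. We therefore assume $\boldsymbol\beta\in\mathcal B$.

Let $\bar z_i=a_{k(i)}+\mathbf x_i^\top(\boldsymbol\beta-\mathbf b)/d$ be the mean of $z_i(\mathbf b)$. Let $\bar T_0,\bar T_1$ be the expectations of $T_0,T_1$ given the split and the responses in $I_1$. Both $F$ and $Q$ have bandwidth at most $r\pi(1+8\eta)$ in each argument, so convolution with $\psi$ leaves them unchanged. Thus $\bar T_0,\bar T_1$ are the sums in Step 4 with $Q(\bar z_i,\bar z_j)$ and $F(\bar z_i,\bar z_j)$ in place of the deconvolved terms.

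**Step (i): the criterion controls the fusion penalty.** Lemma 1 gives
$$c\,e_\Lambda(u)^r\langle u-u'\rangle^{-2}\le Q(u,u')\le C\,e_\Lambda(u)^r\langle u-u'\rangle^{-2},\qquad|F(u,u')|\le C\langle u-u'\rangle^{-2}.\tag{7}$$
Fix a retained $\mathbf b$ and a pair $(i,j)\in\mathcal P$. Write
$$Q_{ij}=Q(\bar z_i,\bar z_j)+Q(\bar z_j,\bar z_i),\qquad s_{ij}=\operatorname{sign}\{(\mathbf x_i-\mathbf x_j)^\top(\boldsymbol\beta-\mathbf b)\}.$$
The choice of cells ensures $|(\mathbf x_i-\mathbf x_j)^\top(\boldsymbol\beta-\mathbf b)|/d\le1/10$.

Suppose first that $k(i)\ne k(j)$. Then $|\bar z_i-\bar z_j|\ge0.9$, so each $\lambda$ is at distance at least $0.45$ from one of the two points, say $u$. Since $\ell_\lambda$ vanishes on the rest of $\Lambda$, Lemma 1 gives $|\ell_\lambda(u)|\le Ce_\Lambda(u)\langle u-\lambda\rangle^{-h}$. Summing over $\lambda$ gives
$$|F(\bar z_i,\bar z_j)|\le CQ_{ij}.$$

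Suppose next that $k(i)=k(j)$. Then $s_{ij}$ is the sign of $\bar z_i-\bar z_j$, so $s_{ij}F(\bar z_i,\bar z_j)\ge0$. If both points are within $c_1$ of $\Lambda$, they are near the same $\lambda$, and this term is at least $4^{-r}|\bar z_i-\bar z_j|$. Otherwise $Q_{ij}\ge c$. In either case,
$$|\bar z_i-\bar z_j|\le C\{s_{ij}F(\bar z_i,\bar z_j)+Q_{ij}\}.$$

Summing over pairs and using $d\le1$, we obtain
$$D(\mathbf b):=\sum_{(i,j)\in\mathcal P:\,k(i)=k(j)}|(\mathbf x_i-\mathbf x_j)^\top(\boldsymbol\beta-\mathbf b)|\le C\{\bar T_0(\mathbf b)+|\bar T_1(\mathbf b,\boldsymbol\beta)|\}.\tag{8}$$
At $\mathbf b=\boldsymbol\beta$, pairs from the same cluster contribute zero to $\bar T_1$. Write $e_k=e_\Lambda(a_k)$ for this candidate. By (7) and Lemma 2,
$$\bar T_0(\boldsymbol\beta)+\max_{\mathbf b'}|\bar T_1(\boldsymbol\beta,\mathbf b')|\le C\sum_kN_kM_ke_k^r\lesssim n^{2\eta}A\sum_kM_k^{3/2}e_k^{r-1}.\tag{9}$$

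**Step (ii): the fusion penalty controls the error.** Consider any set of $q\ge4C_0\log n$ design points and any direction. By Assumption 1, at most $q/2$ of the points lie within $q/(8C_0n)$ of a given one in that direction. The sum of their pairwise distances in that direction is therefore at least $cq^3/n$.

By Chernoff's bound, with probability $1-O(1/n)$ every cluster with $N_k\ge n^{1/4}$ has at least $N_k/3$ members in $I_2$. The number of cells is $\lesssim1$, so one cell contains $\gtrsim N_k$ of these members. The smaller clusters contribute at most $n^{3/2}$ to $W$, while $W\ge n^2$. Hence, for all $\mathbf b$,
$$D(\mathbf b)\gtrsim\|\mathbf b-\boldsymbol\beta\|\,W/n.\tag{10}$$

**Step (iii): stochastic error.** Let $H$ be $F$ or $Q$. By (5) and (7), convolving $H$ with $g$ in one argument gives a function bounded by $\lesssim A\langle u-u'\rangle^{-2}$. Convolving in both gives a function bounded by $\lesssim A^2\langle u-u'\rangle^{-2}$. Every fixed moment of $z_i-a_{k(i)}$ is $\lesssim1$.

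Consider the Hoeffding decomposition of $H^\sharp(z_i,z_j)$. Its two linear terms have $L^h$ norm $\lesssim A\langle a_{k(i)}-a_{k(j)}\rangle^{-2}$. Its degenerate term satisfies the same bound with $A^2$ in place of $A$. Apply (6) once to the sum of the linear terms and twice to the sum of the degenerate terms. For each statistic $T$ of Step 4, conditionally on the first half,
$$\|T-\bar T\|_{L^h}\lesssim A\Big(\sum_kN_kM_k^2\Big)^{1/2}+A^2\Big(\sum_kN_kM_k\Big)^{1/2}.$$

The inequalities $(\sum N_k^2)^2\le nW$ and $\sum N_k^2\ge n^2/K$ give $\sum N_k^2\le KW/n$. With (4) and $A^2K\le n$, the last display is $\lesssim A\sqrt W$.

There are $O(n^{2p})$ statistics. Choose $h$ large and apply Markov's inequality and a union bound. With probability $1-O(1/n)$, all of them satisfy $|T-\bar T|\le n^\eta A\sqrt W$.

**Step (iv): conclusion.** Combine $\Psi(\widehat{\boldsymbol\beta})\le\Psi(\boldsymbol\beta)$ with (8)–(10) and Step (iii). With probability $1-O(1/n)$,
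$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\lesssim n^{2\eta}A\,\frac nW\Big\{\sqrt W+\sum_kM_k^{3/2}e_k^{r-1}\Big\}.\tag{11}$$
By (4), $\sum M_k^{3/2}\le C\sqrt{KW}$ and $n/\sqrt W\le K/\sqrt n$. Therefore
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\lesssim n^{2\eta}A\,K^{3/2}/\sqrt n.\tag{12}$$
The exceptional event adds $O(1/n)$ to the risk.

For part (2), take $r=2$. Since $d^{-2}\le\log n$, we have $A\le e^{2\pi^2/d^2}n^{C\eta}$ with an absolute constant $C$. A small $\eta$ completes the proof.

For part (1), take an even $r\ge1+1/\eta$. Then $A\le n^\eta$ for large $n$. We split the sum in (11) into two groups.

- If $M_k\le N^2n^{-8\eta}$, Lemma 2 gives $e_k\lesssim n^{-\eta}$, so $e_k^{r-1}\lesssim1/n$. These clusters contribute $\lesssim\sqrt W$.
- Otherwise $M_k^{3/2}\le n^{12\eta}M_k^3/N^3$. These clusters contribute at most $Cn^{12\eta}W/N^3$.

Thus
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\lesssim n^{15\eta}\Big(\frac K{\sqrt n}+\frac n{N^3}\Big).$$
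Since $n/N^3=(n/N^2)^{3/2}/\sqrt n$, this bound and (12) give an error $\lesssim n^{15\eta}\rho_n$. Take $\eta<\zeta/15$. ∎

### A.2. Proof of Proposition 1

We first describe a construction shared by all the lower bounds. Divide $[0,1]$ into $S$ equal intervals, called slices. Let $j(i)$ be the slice containing $x_{i1}$, and put $t_i=Sx_{i1}-j(i)+1\in[0,1]$. Given $\delta\in[0,B]$ and offsets $v_i$, set
$$\boldsymbol\beta=\delta\mathbf e_1,\qquad\gamma_i=Tj(i)+v_i-\delta\{j(i)-1\}/S.$$
Then
$$y_i-Tj(i)=v_i+\delta t_i/S+\varepsilon_i.\tag{13}$$
The known number $T$ is taken large enough to separate the intercepts of different slices.

We use Le Cam's bound in the following form. Suppose two priors have $\boldsymbol\beta=\mathbf 0$ and $\boldsymbol\beta=\delta\mathbf e_1$, and each gives $\Theta(K,N,d)$ probability $1-o(1)$. If the resulting laws of the data are within $1/2$ in total variation, the minimax risk is at least $\delta/10$ for large $n$.

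For the oracle lower bound, take $v_i=0$ and $S=\max\{1,\lfloor\min(K,\sqrt n)/(2C_0)\rfloor\}$. By Assumption 1, every slice has at least $N$ members. The partition is the same under both hypotheses, and their Kullback–Leibler divergence is at most $n\delta^2/(2S^2)$. By Pinsker's inequality we may take $\delta=\min\{B,S/\sqrt n\}$.

For the upper bound, assume $K\le\sqrt n$ and fix a direction. By Assumption 1, at most $n/2$ points lie within $c/K$ of their cluster mean in that direction. The within-cluster scatter matrix thus has smallest eigenvalue at least $cn/K^2$, and least squares has risk at most $CK/\sqrt n$. For $K>\sqrt n$, use the estimator $\mathbf 0$. ∎

### A.3. Proof of Theorem 2(1)

Proposition 1 accounts for the term $K/\sqrt n$. Since $R_n$ is nonincreasing in $d$, we may assume $d\ge1$. Fix a small $\eta>0$ and put
$$m=\lceil1/\eta\rceil,\qquad S=\Big\lfloor\min\Big\{\frac K{m+1},\ \frac{n^{1-3\eta}}{N^2},\ \sqrt n\Big\}\Big\rfloor.$$
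If $S=0$, then $\min(K,n/N^2)\le\max(m,n^{3\eta})$, and Proposition 1 already gives the claim for small $\eta$. Assume $S\ge1$. Each slice has at most $n_0=2C_0n/S$ members. Define
$$w=\frac{n^{-\eta}}{\sqrt{n_0}},\qquad\theta=\min\{wdn^{-\eta},B/S\},\qquad\varrho=\frac\theta{wd},\qquad L=\Big\lfloor\frac{\eta\log n}{\log C_m}\Big\rfloor.$$
Then $\varrho\le n^{-\eta}\le C_m^{-L}$, so Lemma 3 supplies $\Pi_0$ and $\Pi_1$.

**The priors.** Under hypothesis $h\in\{0,1\}$, use (13) with $\delta=h\theta S$. Independently in each slice, draw $\mathbf s\sim\Pi_h$. Given $\mathbf s$, draw the offsets independently: $v_i=ds_l$ with probability $wt_i$ for each $l\le m$, and $v_i=0$ otherwise.

There are at most $S(m+1)\le K$ clusters, and their intercepts are $d$-separated. By Assumption 1, each has expected size at least $cwn/S\ge cn^{\eta/2}N$. By Chernoff's bound, all have at least $N$ members with probability $1-o(1)$.

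**The likelihood in one slice.** Subtract $Tj(i)$ from the responses, and take densities and $L^2$ norms relative to independent standard Gaussians. The density of $N(a,1)$ is
$$E_a(y)=e^{ay-a^2/2}=\sum_{k\ge0}\frac{a^kH_k(y)}{k!},$$
where the Hermite polynomials $H_k$ are orthogonal with $\|H_k\|_{L^2}^2=k!$. For $|a|\le2md+1$, the function $E_a$ and its first two derivatives in $a$ have norm $n^{o(1)}$, because $d^2=o(\log n)$.

Given $\mathbf s$, observation $i$ has density $1+t_i\xi_{\mathbf s}$ under hypothesis 0, where
$$\xi_{\mathbf s}=w\sum_{l=1}^m(E_{ds_l}-1)=w\sum_{k\ge1}\frac{d^kp_k(\mathbf s)}{k!}H_k.$$
Under hypothesis 1 its density is
$$E_{\theta t_i}+wt_i\sum_l(E_{ds_l+\theta t_i}-E_{\theta t_i}).$$
By Taylor's theorem and $\theta\le w$, this is within $n^{o(1)}w\theta$ of $1+t_i(\xi_{\mathbf s}+\theta H_1)$ in $L^2$.

Let $\xi^0_{\mathbf s}$ be the series for $\xi_{\mathbf s}$ truncated at $k=L$, and let $\xi^1_{\mathbf s}=\xi^0_{\mathbf s}+\theta H_1$. Passing from $\xi^0_{\mathbf s}$ to $\xi^1_{\mathbf s}$ replaces $p_1$ by $p_1+\varrho$. Since $L$ is of order $\log n$ and $d^2=o(L)$,
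$$\|\xi_{\mathbf s}-\xi^0_{\mathbf s}\|_{L^2}^2\le m^2\sum_{k>L}\frac{(2md)^{2k}}{k!}\le n^{-4}$$
for large $n$. Also, $n_0\|\xi^h_{\mathbf s}\|_{L^2}^2\le n^{-2\eta+o(1)}$.

By Lemma 4, under hypothesis $h$ the joint density of the slice given $\mathbf s$ is within
$$C\sqrt{n_0}\,(n^{o(1)}w\theta+n^{-2})\le n^{-\eta+o(1)}\theta+Cn^{-3/2}$$
in $L^2$ of
$$\prod_i\{1+t_i\xi^h_{\mathbf s}(y_i)\}=\sum_J\prod_{i\in J}t_i\xi^h_{\mathbf s}(y_i),$$
where $J$ runs over subsets of the slice.

A term with $|J|\le m$ is a polynomial of degree at most $m$ in $(p_1+h\varrho,p_2,\dots,p_L)$. By Lemma 3, its average over $\Pi_h$ does not depend on $h$. The terms with $|J|>m$ are orthogonal, and their sum has squared norm at most
$$\sum_{k>m}\big(n^{-2\eta+o(1)}\big)^k\le n^{-2+o(1)}.$$

**Conclusion.** The two laws of one slice are therefore within $n^{-\eta+o(1)}\theta+n^{-1+o(1)}$ in total variation. The slices are independent, $S\theta\le B$ and $S\le\sqrt n$. Hence the total variation between the two laws of the whole sample tends to zero. Le Cam's bound gives
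$$R_n\ge\frac{\theta S}{10}\ge c\min\Big\{1,\ n^{-2\eta}\frac{S^{3/2}}{\sqrt n}\Big\}\ge c\min\Big\{1,\ n^{-7\eta}\frac{\min(K,n/N^2)^{3/2}}{\sqrt n}\Big\}.$$
The last step uses $\eta<1/8$ when $S=\lfloor\sqrt n\rfloor$. Take $\eta<\min(\zeta/7,1/8)$. ∎

### A.4. Proof of Theorem 2(2)

For $d>1$, the claim follows from Proposition 1. For $d<(\log n)^{-1/2}$, it follows by monotonicity from the case $d=(\log n)^{-1/2}$, applied with a small $\zeta$. So assume $(\log n)^{-1/2}\le d\le1$.

Fix $V\ge1$, put $V'=V/(V+1)$, and let $\phi_s$ be the $N(0,s)$ density. For $u\in\mathbb R$, draw a point of $u+d\mathbb Z$ with probability proportional to $\phi_V$, and add standard Gaussian noise. By Poisson summation, the resulting density is
$$q_u(y)=\phi_{V+1}(y)\frac{\Phi_{V'}(u-V'y)}{\Phi_V(u)},\qquad\Phi_s(x)=\sum_{l\in\mathbb Z}e^{-2\pi^2l^2s/d^2}e^{2\pi ilx/d}.$$
For $s\ge1/2$, we have $\Phi_s\ge1/2$ and $|\Phi_s'|\le Cd^{-1}e^{-2\pi^2s/d^2}$. Hence
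$$\sup_y\Big|\log\frac{q_u(y)}{q_0(y)}\Big|\le\frac{C|u|}d\,e^{-2\pi^2V'/d^2}.\tag{14}$$

In (13), draw independent $v_i\in d\mathbb Z$ with probabilities proportional to $\phi_V(v_i+\delta t_i/S)$. Then $y_i-Tj(i)$ has density $q_{\delta t_i/S}$. We compare this prior with the same construction at $\delta=0$.

With probability $1-o(1)$, all $|v_i|\le C\sqrt{\log n}$. Each slice then contains at most $C'\log n$ clusters, with $d$-separated intercepts. Take $S=\lfloor K/(C'\log n)\rfloor$, which is at least one for large $n$.

A log likelihood ratio bounded by $\iota\le1$ gives Kullback–Leibler divergence at most $(e^\iota-1)^2\le4\iota^2$. By (14), the total divergence is therefore at most $1/2$ for
$$\delta=\min\Big\{B,\ \frac{cSd\,e^{2\pi^2V'/d^2}}{\sqrt n}\Big\}.$$
Finally, $d^{-2}\le\log n$ gives $e^{2\pi^2V'/d^2}\ge e^{2\pi^2/d^2}n^{-2\pi^2/(V+1)}$. Choose $V$ large and apply Le Cam's bound. ∎

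## B. Additional technical details

### B.1. Proof of Lemma 1

Ingham's inequality states that if $\Lambda$ is $s$-separated and $T>\pi/s$, then
$$\int_{-T}^T\Big|\sum_\lambda b_\lambda e^{i\lambda t}\Big|^2dt\ge c(s,T)\sum_\lambda|b_\lambda|^2.$$
It applies with $s=1-4\eta$ and $T=\pi(1+6\eta)$. It shows that the smallest eigenvalue of $\mathbf G$ is bounded below.

The sum defining $\ell_\lambda$ equals $(2T)^{-1}\int_{-T}^Te^{iut}P(t)\,dt$, where $P(t)=\sum_{\lambda'}(\mathbf G^{-1})_{\lambda\lambda'}e^{-i\lambda't}$. We have
$$(2T)^{-1}\int_{-T}^T|P|^2=(\mathbf G^{-1})_{\lambda\lambda}\le C.$$
So the sum and its first two derivatives are uniformly bounded. Multiplication by $\vartheta(u-\lambda)$ gives the stated decay and bandwidth. The constant $c_1$ exists because $\ell_\lambda(\lambda)=1$ and $\ell_\lambda'$ is bounded.

The set $\Lambda_v$ is admissible, and the product in $f_v$ has at most three factors. Thus $f_v$ and $f_v'$ decay rapidly away from $v$. The upper bound follows because $f_v$ vanishes on $\Lambda$. For the lower bound, each factor is at least $e_\Lambda(u)$ in absolute value, and at most one is smaller than $0.4$. ∎

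### B.2. Proof of Lemma 2

Take $\mathbf b=\boldsymbol\beta$. Let $N_k'$ count the members of cluster $k$ in $I_1$, and put $\mu_1=\sum_kN_k'\delta_{a_k}$. With probability $1-O(1/n)$, we have $N_k\le3N_k'+C\log n$ for all $k$, and $\max_i|\varepsilon_i|\le2\sqrt{\log n}$. On this event, $\langle v-z_i\rangle$ and $\langle v-a_{k(i)}\rangle$ agree up to logarithmic factors. Thus
$$\tau(a_k)\lesssim n^\eta A\sqrt{M_k},\qquad\tau(v')\le\langle v-v'\rangle\tau(v).\tag{15}$$

**Feasibility.** Given the split, $\mathbb EZ(v)=\psi*\mu_1(v)$. By (5) and (6),
$$\|Z(v)-\psi*\mu_1(v)\|_{L^h}\lesssim A\Big(\sum_{i\in I_1}\langle v-a_{k(i)}\rangle^{-2}\Big)^{1/2}.$$
Take $h$ large, and use a union bound over the $O(n^2)$ points of $(2r)^{-1}\mathbb Z$ within $3n$ of some $a_k$. With probability $1-O(1/n)$, we get $|Z-\psi*\mu_1|\le\tau/2$ on $\mathcal V$. Rounding the atoms of $\mu_1$ to $\mathcal U$ changes $\psi*\mu_1$ by $O(1)$. So the linear program is feasible.

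**Test functions.** Any feasible $\mu$ satisfies $|\psi*(\mu-\mu_1)|\le2\tau$ on $\mathcal V$. By the decay of $\psi$, the same holds on the rest of $(2r)^{-1}\mathbb Z$.

Suppose $f$ has bandwidth $2\pi(1+7\eta)$ and $|f(u)|\le C\langle u-v\rangle^{-3}$. Poisson summation gives
$$f(u)=\frac1{2r}\sum_{v'\in(2r)^{-1}\mathbb Z}f(v')\psi(v'-u).$$
With (15), this yields
$$\Big|\int f\,d(\mu-\mu_1)\Big|\le C\tau(v).\tag{16}$$

For the rest of the proof, let $e$, $\ell_k$ and $f_v$ refer to the true set $\{a_k\}$, which is admissible. Apply (16) to $f_{v'}^2$, which vanishes on the support of $\mu_1$. This gives $\int_{|u-v'|\le c_1}e^2\,d\mu\le C\tau(v')$. Summing over $v'\in c_1\mathbb Z$,
$$\int e(u)^2\langle u-v\rangle^{-3}\,d\mu(u)\le C\tau(v).\tag{17}$$

Let $J_k=[a_k-\eta/2,a_k+\eta/2]$, and consider the functions
$$\{1-2\ell_k'(a_k)(u-a_k)\}\ell_k(u)^2\quad\text{and}\quad(u-a_k)\ell_k(u)^2.$$
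At every $a_j$ they agree to first order with $\mathbf 1_{J_k}(u)$ and $(u-a_k)\mathbf 1_{J_k}(u)$, respectively. The differences are therefore at most $Ce(u)^2\langle u-a_k\rangle^{-3}$. By (16) and (17),
$$\mu(J_k)=N_k'+O(\tau(a_k)),\qquad\int_{J_k}(u-a_k)\,d\mu=O(\tau(a_k)).\tag{18}$$
By (17), the part of $[v-1,v+1]$ outside $\bigcup_kJ_k$ has $\mu$-mass $O(\tau(v))$.

**Centers.** The last bound shows that, for large $n$, every center $v$ is within $2\eta$ of some $a_k$. For any $v$ this close to $a_k$, the window $|u-v|<1/2$ contains $J_k$ and meets no other $J_j$. Hence
$$\int_{|u-v|<1/2}(u-v)\,d\mu=N_k'(a_k-v)+O(\tau(a_k)).\tag{19}$$
So every center near $a_k$ satisfies $N_k'|a_k-v|\le Cn^\eta\tau(a_k)$. Conversely, if $N_k'\ge C'n^\eta\tau(a_k)$ for a large constant $C'$, then (18) and (19) show that the point of $\mathcal U$ nearest to $a_k$ is a center.

Centers near the same atom are within $4\eta<1/2$ of each other. Centers near different atoms are at least $1-4\eta$ apart. Thus $\Lambda$ is admissible, and it contains exactly one center near each atom that has one. In all cases,
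$$N_k'\,e_\Lambda(a_k)\le Cn^\eta\tau(a_k).$$
The claim follows from (15) and $N_k\le3N_k'+C\log n$. ∎

### B.3. Proof of Lemma 3

Constants in this proof depend only on $m$. Let $\mathcal A$ be the product of grids of $mL+1$ equally spaced points in the intervals $[2l-1,2l]$. For $P$ of degree at most $m$, write
$$\widetilde P(\mathbf s)=P(p_1(\mathbf s),\dots,p_L(\mathbf s)),\qquad\|P\|_{\mathcal A}=\max_{\mathcal A}|\widetilde P|.$$

The polynomial $\widetilde P$ has degree at most $q=mL$ in each variable. In one variable, the absolute coefficients of all the Lagrange basis polynomials sum to at most
$$\sum_{j=0}^q\frac{(2m+1)^qq^q}{j!\,(q-j)!}\le\{2e(2m+1)\}^q.$$
So every coefficient of $\widetilde P$ is at most $C^L\|P\|_{\mathcal A}$ in absolute value.

We next recover the coefficients of $P$. Its monomials correspond to multisets $\{k_1,\dots,k_j\}$ of integers in $[1,L]$, with $j\le m$. Consider the coefficient of $s_1^{k_1}\cdots s_j^{k_j}$ in a product of $j'\le m$ power sums.

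- If $j'<j$, it is zero.
- If $j'=j$, it is a positive integer for the product $p_{k_1}\cdots p_{k_j}$ and zero for any other product.
- If $j'>j$, it is at most $m^m$.

There are at most $(L+1)^m$ monomials. Downward induction on $j$ shows that every coefficient of $P$ is also at most $C^L\|P\|_{\mathcal A}$, with a larger $C$. In particular, $P$ is determined by the values of $\widetilde P$ on $\mathcal A$.

Let $\Pi_1$ be uniform on $\mathcal A$. Since $|p_k|\le m(2m)^L$ there, the linear functional
$$P\longmapsto\mathbb E_{\Pi_1}\{P(p_1+\varrho,p_2,\dots,p_L)-P(p_1,p_2,\dots,p_L)\}$$
is bounded by $\varrho\,C^L\|P\|_{\mathcal A}$ for $\varrho\le1$. By the Hahn–Banach theorem, it equals $\int\widetilde P\,d\sigma$ for a signed measure $\sigma$ on $\mathcal A$ with $\sum_{\mathbf s}|\sigma(\{\mathbf s\})|\le\varrho\,C^L$. Taking $P=1$ shows that $\sigma$ has total mass zero.

For large $C_m$, we have $\varrho\,C^L\le(mL+1)^{-m}=1/|\mathcal A|$. Then $\Pi_0=\Pi_1+\sigma$ is a probability measure with the required property. ∎

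### B.4. Proof of Lemma 4

Let $D_i=U_i-V_i$ and $X_i=V_i+tD_i$ for $t\in[0,1]$. By convexity, $\sum_i\mathbb EX_i^2\le1$. The derivative of $\prod_i(1+X_i)$ in $t$ is $\sum_iD_i\prod_{j\ne i}(1+X_j)$. By independence and centering, its second moment is at most
$$\prod_j(1+\mathbb EX_j^2)\Big\{\sum_i\mathbb ED_i^2+\Big(\sum_i|\mathbb ED_iX_i|\Big)^2\Big\}\le2e\sum_i\mathbb ED_i^2,$$
where the last step uses the Cauchy–Schwarz inequality. Integrate over $t$ and apply Minkowski's inequality. ∎
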